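# Finite-size scaling for the maximum of strongly correlated $1/f^\alpha$ signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the distribution of the maximum of a periodic Gaussian $1/f^\alpha$ signal with $N$ points approaches its limit. Put $\theta=(\alpha-1)/2$. For $1<\alpha<5$, and for a class of cutoffs that includes Fourier truncation and exact sampling, we prove that the finite-size density is a translate of the limit density up to an error $O(N^{-\omega})$, where $\omega>\theta+\operatorname{dist}(\theta,\mathbb Z)$. For the two cutoffs named, the translation is exactly of order $N^{-\theta}$. The shape therefore relaxes faster than the position, as Györgyi, Moloney, Ozogány and Rácz assumed, and for $\alpha\le2$ its exponent is more than twice as large. For $\alpha>5$ and the same two cutoffs the assumption is false: shape and position both relax as $N^{-2}$, and no affine rescaling does better. The exact shape exponent for $\alpha<5$, and the case $\alpha=5$, remain open.

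---

Limit laws for extremes are used in fields ranging from engineering [1] to interface physics [2], and they are always applied to finite samples. One therefore needs to know how fast the limit is reached, and which part of the finite-size (FS) error survives when the data are centered and rescaled. For independent variables this is well understood [3]. For strongly correlated variables, precise results concern mainly random walks, where the leading correction is a shift [4–6]. For fractional Brownian motion there are bounds on the error of the mean [7], and the local structure at the maximum has recently been identified in the rough case [8]. We know of no result for such non-Markovian signals on the error that remains after the shift is removed.

Györgyi, Moloney, Ozogány and Rácz [9] raised this question for $1/f^\alpha$ signals with $\alpha>1$. They wrote the relative FS correction to the $n$-th cumulant of the maximum as $N^{-\omega_n}$, and they based their scaling theory on the assumption that $\omega_n>\omega_1$ for all $n\ge2$. They also proposed $\omega_n=(n\alpha-1)/2$, so that convergence would improve steadily with $\alpha$.

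Here we prove their assumption for $1<\alpha<5$ and disprove it for $\alpha>5$. A change of regime at $\alpha=5$ was found earlier for the gaps between the largest values [10]. First we construct an exact renormalization flow from $N$ to $2N$ points, whose velocity is a local observable of the signal seen from its maximum. Next we show that this observable is almost uncorrelated with the height of the maximum. The tools are the Helffer–Sjöstrand representation [11] and weights in the manner of Combes and Thomas [12]. The main new point is that conditioning on a maximum creates a wall that damps correlations on every scale. We end with the smooth regime $\alpha>5$.

Let $h$ be the centered Gaussian process on the circle of length $2\pi$ with covariance $\sum_{n\neq0}|n|^{-\alpha}e^{int}$. Let $h_N$ be the centered Gaussian signal on $N$ equidistant points with covariance

$$\sum_{-N/2<n\le N/2,\ n\ne0}s(2\pi n/N)\,|n|^{-\alpha}e^{int}.\tag{1}$$

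The cutoff $s$ is any positive function on $[-\pi,\pi]$ of the form $s_0(k)+|k|^\alpha s_1(k)$, with $s_0,s_1$ smooth and even and $s_0(0)=1$. Fourier truncation, as used in [9, 13], is $s=1$. Sampling $h$ and subtracting the sample mean gives $s=s_*$, where $s_*(k)=|k|^\alpha\sum_{l\in\mathbb Z}|k+2\pi l|^{-\alpha}$.

Write $M$ and $M_N$ for the maxima of $h$ and $h_N$, and $\Phi$ and $\Phi_N$ for their densities. Write $\kappa_n$ for cumulants, and put

$$\theta=\frac{\alpha-1}2,\qquad \gamma_*=\operatorname{dist}(\theta,\mathbb Z),\qquad \delta_N=\mathbb EM-\mathbb EM_N .$$

**Theorem 1.** *Let $1<\alpha<5$. Then $\Phi$ is smooth, $\delta_N=O(N^{-\theta})$, and there is $\omega=\omega(\alpha,s)>\theta+\gamma_*$ such that*

$$\sup_z|\Phi_N(z)-\Phi(z+\delta_N)|=O(N^{-\omega}),\qquad \kappa_n(M_N)-\kappa_n(M)=O(N^{-\omega})\quad(n\ge2).\tag{2}$$

*The first bound also holds for the distribution functions. If $s\le s_*$, in particular for truncation and for sampling, then $\delta_N\ge cN^{-\theta}$ for some $c>0$ and all large $N$.*

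Explicitly, the theorem gives:

| Range of $\alpha$ | $(1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5)$ |
|---|---|---|---|---|
| $\omega$ strictly exceeds | $\alpha-1$ | $1$ | $\alpha-2$ | $2$ |

If the FS error acted as an independent random shift of size $N^{-\theta}$, it would change the variance at order $N^{-2\theta}=N^{1-\alpha}$. For $\alpha\le2$ the theorem shows that there is no such term.

For $\alpha>5$ the path $h$ is twice continuously differentiable. Its maximum is attained at an almost surely unique point $t_*$ [14], and we put $K=-h''(t_*)$.

**Theorem 2.** *Let $\alpha>5$, and suppose that $b=\frac{\pi^2}6(1-6s''(0))$ is nonzero, as it is for truncation and for sampling. For smooth $f$ whose first two derivatives grow at most exponentially,*

$$\mathbb Ef(M_N)=\mathbb Ef(M)-bN^{-2}\,\mathbb E[f'(M)K]+o(N^{-2}).\tag{3}$$

*The mean and infinitely many higher cumulants have corrections of exact order $N^{-2}$. Moreover,*

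$$\liminf_{N\to\infty}N^2\inf_{u>0,\ v\in\mathbb R}\ \sup_z\big|\mathbb P(uM_N+v\le z)-\mathbb P(M\le z)\big|>0.\tag{4}$$

For these cutoffs, then, the shape converges faster when $4\le\alpha<5$ than for any $\alpha>5$.

We use two standard facts. First, Dudley's entropy bound and Gaussian concentration show that $M_N\to M$ in law, with uniformly Gaussian tails. Second, suppose a Gaussian measure is multiplied by a log-concave function and normalized. Then its marginals are log-concave, and each linear functional $F$ satisfies

$$\mathbb Ee^{F-\mathbb EF}\le e^{\sigma^2/2},\tag{5}$$

where $\sigma^2$ is the variance of $F$ under the original Gaussian measure [15, 16].

---

We begin the proof of Theorem 1 with the renormalization flow. Until that proof is complete, $1<\alpha<5$, $N$ is large, and constants depend only on $\alpha$ and $s$ unless indicated.

Work in lattice units, on the circle $\mathbb T=\mathbb R/N\mathbb Z$, with $D=-i\partial_t$. For an even symbol $a$, let $\phi$ be the centered Gaussian process with covariance $N^{-1}\sum_{k\ne0}e^{ikt}/a(k)$, where $k\in(2\pi/N)\mathbb Z$. Put $p(k)=|k|^\alpha+k^6$, and let $[k]$ be the representative of $k$ in $[-\pi,\pi]$ modulo $2\pi$. Define, by continuity where necessary,

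$$a_0(k)=p(k)\frac{|[k]|^\alpha}{s([k])}\sum_{l\in\mathbb Z}\frac1{p(k+2\pi l)},\qquad a_1(k)=2^\alpha a_0(k/2),\qquad a_\tau=a_0^{1-\tau}a_1^\tau .$$

Uniformly in $0\le\tau\le1$, the symbol $a=a_\tau$ has two properties.

* **(P1)** The ratio $a/p$ is Lipschitz, and is bounded above and below by positive constants.
* **(P2)** On $[-1,1]$, the function $\ln(a/|k|^\alpha)$ is the sum of a smooth function vanishing at $0$ and a function whose $i$-th derivative is $O(|k|^{\alpha-i})$ for each $i\ge0$.

For a finite set $S\subset\mathbb T$ put $X=\varepsilon\max_S\phi$, where $\varepsilon=(2\pi)^{\alpha/2}N^{-\theta}$. The flow has two stages.

1. Keep $a=a_0$ and take $S=(\mathbb Z+\tau)\cup(\mathbb Z-\tau)$, with $\tau$ going from $0$ to $1/4$.
2. Keep $S=\frac14+\frac12\mathbb Z$ and take $a=a_\tau$, with $\tau$ going from $0$ to $1$. All these fields are built from the same white noise.

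By construction, $\sum_l1/a_0(k+2\pi l)=s([k])|[k]|^{-\alpha}$. Hence $X$ starts as $M_N$ and ends as $M_{2N}$, in each case plus an independent centered Gaussian term $\varepsilon\operatorname{av}\phi$. Here $\operatorname{av}$ denotes the average over $S$, and $\operatorname{Var}(\operatorname{av}\phi)=O(1/N)$ throughout the flow.

Translations and reflections act transitively on $S$. We may therefore condition on the location of the maximum and move it to the origin. From now on $S$ contains $\mathbb Z$ and has two points per unit cell, and

$$Y(t)=\phi(0)-\phi(t)\quad\text{is conditioned on } Y\ge0\text{ on }S.$$

The velocity is $dX/d\tau=\varepsilon\ell(Y)$ for a linear functional $\ell$. In the first stage $\ell(Y)=-Y'(0)$. In the second, $\ell(Y)=-\sigma(D)Y(0)$ with $\sigma=\frac12\ln(a_0/a_1)$. Consequently

$$\frac d{d\tau}\mathbb Ee^{i\xi(X-\mathbb EX)}=i\xi\varepsilon\operatorname{Cov}\big(e^{i\xi(X-\mathbb EX)},\ell(Y)\big).\tag{6}$$

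The mean velocity moves the position, and only this covariance changes the shape. Since $X=\varepsilon\operatorname{av}Y+\varepsilon\operatorname{av}\phi$, the central estimate is the following.

**Proposition 3.** *There is $\gamma>\gamma_*$ such that, uniformly along the flow and for all smooth $f$,*

$$\mathbb E\,\ell(Y)^2\le C,\qquad \big|\operatorname{Cov}\big(f(\varepsilon\operatorname{av}Y),\ell(Y)\big)\big|\le C\|f'\|_\infty N^{-\gamma}.$$

---

To prove it we first need deterministic estimates for $A=a(D)$. These, and the lemmas that follow, also hold for $S=\mathbb Z$. Let $(\cdot,\cdot)$ be the scalar product of $L^2(\mathbb T)$, put $\langle t\rangle=[1+(N/\pi)^2\sin^2(\pi t/N)]^{1/2}$, and define

$$\|v\|_A^2=(v,Av),\qquad \|v\|_0^2=\sum_{t\in S}v(t)^2\langle t\rangle^{-\alpha},\qquad \|v\|^2=\|v\|_A^2+\|v\|_0^2 .$$

Quadratic interpolation at consecutive integers gives

$$\int v^2\langle t\rangle^{-\alpha}\le C\sum_{t\in\mathbb Z/N\mathbb Z}v(t)^2\langle t\rangle^{-\alpha}+C\int(v''')^2\langle t\rangle^{-\alpha}.\tag{7}$$

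By (7), (P1) and the local Sobolev inequality, $\|v\|^2$ is comparable to the sum of $\int v^2\langle t\rangle^{-\alpha}$, $\int(v''')^2$ and the squared Sobolev seminorm of order $\alpha/2$.

Call $\{t:|\ln\langle t\rangle-j|\le1\}$ *shell $j$*, and let $\chi_j=\chi(\ln\langle t\rangle-j)\ge0$ be a smooth partition of unity subordinate to the shells. Suppose the derivatives of order $0\le i\le3$ of a function are at most $\eta e^{-ij}$ on shell $j$. By scaling, multiplication by it then has norm at most $C\eta$ on functions supported in that shell. Summing local Gagliardo seminorms also gives $\sum_j\|\chi_jv\|^2\le C\|v\|^2$.

For $u$ supported in shell $i$ and $v$ supported in shell $j$, we have

$$|(u,Av)|\le Ce^{-|i-j|}\|u\|\,\|v\|,\qquad|\ell(v)|\le Ce^{-j}\|v\|.\tag{8}$$

For the first bound we may assume $j\ge i+3$. Split $a$ by a smooth cutoff at $|k|\sim1$. By (P2), the low-frequency part has kernel $O(\langle t\rangle^{-1-\alpha})$, and we use $\|v\|_{L^1}\le Ce^{j(1+\alpha)/2}\|v\|$. The high-frequency part is $k^6q(k)$ with $q$ bounded and Lipschitz. The commutator of $q(D)$ with a smooth cutoff separating the two shells has $L^2$ norm $O(e^{-j})$, and we apply this to $u'''$ and $v'''$.

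The same splitting works for $\sigma$. Its low-frequency kernel is again $O(\langle t\rangle^{-1-\alpha})$. Its high-frequency part is $k^3q(k)$ with $q,q'=O((1+|k|)^{-3})$, so the kernel of $q(D)$ is bounded in $L^2(\langle t\rangle^2dt)$. For $\ell(v)=-v'(0)$ the bound is the Sobolev inequality. This proves (8), and with it

$$\|v\|^2\asymp\sum_j\|\chi_jv\|^2.\tag{9}$$

We also need a Hardy inequality, which is where $\alpha<5$ first enters. With $v_-$ the negative part of $v$,

$$\|v\|\le C\|v\|_A+C\|v_-\|_0\qquad\text{if }v(0)=0.\tag{10}$$

To see this, let $b_l$ be the $A$-norm of the part of $v$ with frequencies $|k|\in[e^{-l},e^{1-l})$. Cauchy–Schwarz on each block gives, for $t$ in shell $j$,

$$|v(t)+v(-t)-2v(0)|\le Ce^{j\theta}\sum_l\min\big(e^{-\theta(j-l)},e^{-(2-\theta)(l-j)}\big)\,b_l .$$

Since $0<\theta<2$, Young's inequality bounds the weighted sum of squares of the left side over the integers by $C\|v\|_A^2$. Now use $|v(t)|\le|v(t)+v(-t)|+v_-(t)+v_-(-t)$ and (7).

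For a weight $w=\exp\varphi(\ln\langle t\rangle)$ put $B_w(u,v)=(wu,A(v/w))$ and $B_w(v)=B_w(v,v)$. For $L\ge1$, choose smooth functions $\vartheta_z=\vartheta(L^{-1}\ln\langle t\rangle-z)$, $z\in\mathbb Z$, with $\vartheta$ supported in $[-1,1]$ and $\sum_z\vartheta_z^2=1$. We call their supports *windows*.

**Lemma 4.** *Assume that $|\varphi'|,|\varphi''|,|\varphi'''|\le3/4$.*

*(i) If these derivatives are at most $\eta$, then $|B_w(v)-\|v\|_A^2|\le C\eta\|v\|^2$.*

*(ii) $|\sum_zB_w(\vartheta_zv)-B_w(v)|\le CL^{-2}\|v\|^2$.*

*(iii) There is $C_0$ such that for every $0<\lambda\le1$ there is $\eta>0$ with the following property. If $|\varphi'|\le\gamma_*+\eta$, $|\varphi''|,|\varphi'''|\le\eta$, and $\varphi'=0$ outside $[1/\eta,\ln N-1/\eta]$, then*

$$B_w(v)\ge\lambda\big(\tfrac14\|v\|^2-C_0\|v\|_0^2\big).\tag{11}$$

*Proof.* Expand $v=\sum v_i$ with $v_i=\chi_iv$. For (i), in the term $B_w(v_i,v_j)$ normalize $w$ to equal $1$ at a point of shell $i$. On both shells, $w^{\pm1}-1$ then has multiplier norm at most $C\eta(1+|i-j|)e^{3|i-j|/4}$. Sum using (8) and (9).

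For (ii), the contribution of the pair $i,j$ is

$$-\tfrac12\sum_z\big[B_w(\vartheta_z^2v_i,v_j)-2B_w(\vartheta_zv_i,\vartheta_zv_j)+B_w(v_i,\vartheta_z^2v_j)\big].$$

Boundedly many $z$ contribute, and the bracket is unchanged if a constant is subtracted from $\vartheta_z$. It is therefore at most $CL^{-2}(1+|i-j|)^2e^{-|i-j|/4}\|v_i\|\|v_j\|$ in absolute value. Summation gives (ii).

For (iii), first consider the real line and the form $(|t|^{-\gamma}v,|D|^\alpha|t|^\gamma v)$, where $|\gamma|\le\gamma_*$ and $v$ has compact support away from $0$. Forms of this type were studied in [17, 18]. The Mellin transform of $|t|^{-\theta}v$ diagonalizes both this form and $\int v^2|t|^{-\alpha}$. On even ($\iota=0$) and odd ($\iota=1$) functions their ratio is $\operatorname{Re}\Lambda(\gamma+iy)$, $y\in\mathbb R$, where

$$\Lambda(\zeta)=2^\alpha\prod_\pm\frac{\Gamma\big((1+\iota+\theta\pm\zeta)/2\big)}{\Gamma\big((\iota-\theta\pm\zeta)/2\big)} .$$

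This is the classical formula for the action of $|D|^\alpha$ on $(\operatorname{sgn}t)^\iota|t|^{\theta+\zeta}$.

For $y>0$ we have $\Lambda(iy)>0$. By the product formula for $\Gamma$, for $\gamma\geq 0$,

$$\arg\Lambda(\gamma+iy)=\frac12\Big(\sum_{\text{poles }c}-\sum_{\text{zeros }c}\Big)\int_{c-\gamma}^{c+\gamma}\frac{y\,dx}{x^2+y^2}.$$

The zeros are $\pm(2n+\iota-\theta)$ and the poles are $\pm(2n+1+\iota+\theta)$, $n\ge0$. Within each list the spacing is at least $2\gamma_*$. The intervals in each sum are thus disjoint, and each sum lies in $[0,\pi]$. Hence $\operatorname{Re}\Lambda(\gamma+iy)\ge0$, and by symmetry this holds for all signs of $\gamma$ and $y$.

Stirling's formula gives $\Lambda(\gamma+iy)=|y|^\alpha(1+O(1/|y|))$, so also $\operatorname{Re}\Lambda(\gamma+iy)\ge\frac12\Lambda(iy)-C$. A convex combination of the two bounds gives

$$\mathcal C(v):=(|t|^{-\gamma}v,|D|^\alpha|t|^\gamma v)-(v,|D|^\alpha v)\ge-\big(1-\tfrac\lambda2\big)(v,|D|^\alpha v)-C\lambda\int v^2|t|^{-\alpha}.\tag{12}$$

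Stirling's formula also shows that $\mathcal C$ is continuous in the Sobolev norm of order $(\alpha-1)/2$ on each compact set avoiding $0$.

Return to $\mathbb T$, fix $L$, and let $v$ be supported in one window. We claim that

$$B_w(v)\ge\tfrac\lambda2\|v\|_A^2-C\lambda\|v\|_0^2-o(1)\|v\|^2\qquad(\eta\to0),\tag{13}$$

with $C$ independent of $L$. This is obvious if $w$ is constant on the window. Otherwise the window lies at a scale $r$ such that both $r$ and $N/r$ tend to infinity as $\eta\to0$. Each of the following steps then costs $o(1)\|v\|^2$.

* Replace $w$ by a power $|t|^{-\gamma}$ with $|\gamma|\le\gamma_*$, using the multiplier bound.
* Commute this power through $d(D)$, where $d=a-|k|^\alpha$. By (P1) and (P2), $|d'|\le Cp$. If $g$ is the power, normalized at $|t|=r$ and smoothly cut off outside the window, the commutator has Fourier kernel $(d(k)-d(k'))\hat g(k-k')$. Schur's test with the weight $p(k)+r^{-\alpha}$ bounds the error by $C_Lr^{-1}\|v\|^2$.
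* Pass from the circle to the line in the forms involving $|D|^\alpha$. The periodic images contribute at most $C_L(r/N)^{1+\alpha}\|v\|^2$. We have now replaced $B_w(v)$ by $\|v\|_A^2+\mathcal C(v)$.
* In the lower-order form $\mathcal C$, replace $v$ by its convolution $v^\flat$ with a smooth probability density supported at scale $\sqrt r$.

Since $a\ge c|k|^\alpha$ and $a/|k|^\alpha\to1$ at $0$, we have $(v^\flat,|D|^\alpha v^\flat)\le\|v\|_A^2+o(1)\|v\|^2$. Thus (12) for $v^\flat$, together with (7), proves (13).

Finally, sum (13) over the windows, using (ii) for $w$ and for the weight $1$. Choosing $L$ large and then $\eta$ small gives (11). ∎

---

We now turn to the conditioned signal. Identify a vector $x\in\mathbb R^{S\setminus\{0\}}$ with the function that vanishes at $0$, interpolates $x$, and has the least $A$-norm. Then $(g,Ax)$ depends only on the restriction of $g$ to $S$.

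The values of $Y$ on $S\setminus\{0\}$ have the log-concave law

$$\mu(dY)\propto e^{-\|Y\|_A^2/2}\,\mathbf 1_{\{Y\ge0\}}\,dY .$$

The full path is the interpolant of these values plus an independent centered Gaussian process vanishing on $S$. By (8) and (9), that process contributes a bounded amount to the variance of $\ell(Y)$. It contributes nothing to the covariance in Proposition 3. We may therefore work with $\mu$.

The first fact is that the wall does not push the signal beyond its natural scale.

**Lemma 5.** *The mean $m=\mathbb EY$ satisfies $\|\chi_jm\|\le C$ for all $j$, and $\mathbb EY_t^2\le C\langle t\rangle^{2\theta}$ for $t\in S$.*

*Proof.* Let $\rho_t\ge0$ be the density of $Y_t$ at $0$. Integration by parts gives $(g,Am)=\sum_t\rho_tg(t)$ whenever $g(0)=0$. For a vector $f\ge0$, the function $u\mapsto\mu(Y\ge uf)$ is log-concave, with derivative $-\sum\rho_tf_t$ at $0$. Hence

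$$\sum_t\rho_tf_t\le-2\ln\mu(Y\ge f/2).\tag{14}$$

Fix a nonempty shell $j\ge3$, put $r=e^j$, and choose an integer $t_0\le N/2$ of size comparable to $r$. For $t\in S$ in the shell, with $|t|\le N/2$, write

$$Y_t-m_t=t\Theta+Z_t,\qquad \Theta=(Y_{t_0}-m_{t_0})/t_0 .$$

The Fourier multiplier of $Z_t-Z_{t'}$ is at most $C\min(k^2r|t-t'|,|k||t-t'|,1)$. Since $1<\alpha<5$, its Gaussian variance is at most $Cr^{2\theta}(|t-t'|/r)^c$. By (5) and Dudley's bound, $\mathbb E\max_t|Z_t|\le Cr^\theta$.

Positivity of $Y_t$ gives $|t|\,\mathbb E|\Theta|\le2m_t+Cr^\theta$. Since $\Theta$ is centered and log-concave, the event $|\Theta|\le\mathbb E|\Theta|/12$ has probability at least an absolute constant. For a large constant $R$, its intersection with $\{\max|Z_t|\le Rr^\theta/4\}$ still has probability at least $c$. On this intersection, $Y_t\ge m_t/2$ at every point of the shell where $m_t\ge Rr^\theta$.

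Apply (14) with $f=m$ at those points and $f=0$ elsewhere. This gives

$$\sum_{t\in\text{shell }j}\rho_tm_t\le C+Rr^\theta\sum_{t\in\text{shell }j}\rho_t\le C+C\sum_ie^{-|i-j|}\|\chi_im\|.\tag{15}$$

The last step uses (8) with $g=r^\theta(\chi_{j-1}+\chi_j+\chi_{j+1})$, which has bounded norm. The shells $j<3$ contain boundedly many points, and $\rho_tm_t\le1$ for a log-concave density on the half-line. So the final bound in (15) holds for all $j$.

Fix $j_0$ and take $\varphi(x)=-\eta\sqrt{1+(x-j_0)^2}$, with $\eta$ a small constant. Since $wm\ge0$ on $S$, Lemma 4(i), (10) and (15) give

$$c\|wm\|^2\le(w^2m,Am)=\sum_tw(t)^2\rho_tm_t\le C+C\|wm\| .$$

Thus $\|\chi_{j_0}m\|\le C$. The Sobolev inequality gives $m_t\le C\langle t\rangle^\theta$, and log-concavity gives the second moment. ∎

Next we represent covariances by vector fields on the orthant. From here on, $\partial_t$ means $\partial/\partial Y_t$. Call a vector field $x=(x_t(Y))$ with components in $H^1(\mu)$ *tangent* if $x_t=0$ on the face $Y_t=0$, for every $t$. Multiplication by a function of $t$ preserves tangency. Put

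$$|\nabla g|^2=\sum_t\langle t\rangle^\alpha(\partial_tg)^2,\qquad \mathcal D(x)=\mathbb E\sum_t\langle t\rangle^{-\alpha}|\nabla x_t|^2,$$

$$\mathcal E(x)=\mathcal D(x)+\mathbb E\|x\|_A^2,\qquad \nabla^*x=(x,AY)-\sum_t\partial_tx_t .$$

For tangent fields $x$ and $x'$, integration by parts gives

$$\mathbb E[g\,\nabla^*x]=\mathbb E\sum_tx_t\partial_tg,\qquad \mathbb E[\nabla^*x\,\nabla^*x']=\mathbb E\sum_{t,u}\partial_tx_u\,\partial_ux'_t+\mathbb E(x,Ax').\tag{16}$$

Indeed, these are immediate for smooth compactly supported fields whose $t$-th component vanishes near the $t$-th face, and such fields are dense. In particular, $\mathbb E(\nabla^*x)^2\le\mathcal E(x)$.

For $G\in H^1(\mu)$, solve the Neumann problem $\nabla^*x=G-\mathbb EG$ with $x_t=\langle t\rangle^\alpha\partial_tU$. Even reflection in the faces shows that $U$ is locally in $H^2$ up to the boundary, with $\partial_tU=0$ on the $t$-th face. Applying (16) with cutoffs shows that $x$ is in $H^1(\mu)$. We call this tangent field *the field of $G$*. Since the Hessian of $U$ is symmetric, (16) gives, for every weight $w$,

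$$\mathcal D(wx)+\mathbb E(w^2x,Ax)=\mathbb E\sum_tw(t)^2x_t\,\partial_tG .\tag{17}$$

For $w=1$ both sides equal $\operatorname{Var}G$.

The next lemma is a scale-invariant Poincaré inequality. For $\alpha\ge3$ it has no analogue for the unconditioned signal, whose slope at the origin is not confined.

**Lemma 6.** *Every tangent field satisfies $\mathbb E\|x\|^2\le C\mathcal E(x)$. Consequently $\operatorname{Var}G\le C\,\mathbb E|\nabla G|^2$.*

*Proof.* Let $Y^J$ be $Y$ restricted to a window $J$. We first show that

$$\mathbb E\big[g^2\|Y^J\|_0^2\big]\le CL\,\mathbb Eg^2+C\,\mathbb E|\nabla g|^2.\tag{18}$$

By approximation, take $g$ smooth, positive and constant outside a compact set, with $\mathbb Eg^2=1$. Choose a weight $w\le1$ that is bounded below on $J$ and decays exponentially in the shell index away from $J$. We can do this with the first three derivatives of $\varphi$ bounded by a small constant.

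Run two stationary reflected Langevin diffusions $Y$ and $Y'$ in the orthant, with mobilities $\langle t\rangle^\alpha$ and laws $g^2\mu$ and $\mu$, driven by the same noise. The difference $y=Y-Y'$ has no martingale part, and reflection only decreases $|y_t|$. The growth rate of $\frac12\|wy\|_0^2$ is therefore at most

$$-(w^2y,Ay)+2\|wy\|_0\,|\nabla\ln g(Y)| .$$

On $S$ we have $y_-\le Y'$. By Lemma 4(i) and (10), the rate is thus at most

$$-c\|wy\|_0^2+C\|wY'\|_0^2+C|\nabla\ln g(Y)|^2 .$$

Lemma 5 gives $\mathbb E\|wY'\|_0^2\le CL$. Taking expectations and letting time tend to infinity proves (18).

Now let $x$ be a tangent field that vanishes at the points of $S$ outside $J$. Apply the first identity in (16) to $g=\sum_t\langle t\rangle^{-\alpha}x_tY_t$. We have $|g|\le\|x\|_0\|Y^J\|_0$ and

$$\sum_ux_u\partial_ug=\|x\|_0^2+\sum_{t,u}\langle t\rangle^{-\alpha}Y_t\,x_u\,\partial_ux_t .$$

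Cauchy–Schwarz, followed by (18) for the function $\|x\|_0$, gives

$$\mathbb E\|x\|_0^2\le2\,\mathcal E(x)^{1/2}\big(\mathbb E\|x\|_0^2\|Y^J\|_0^2\big)^{1/2}\le C\,\mathcal E(x)^{1/2}\big(L\,\mathbb E\|x\|_0^2+\mathcal E(x)\big)^{1/2}.$$

Hence $\mathbb E\|x\|_0^2\le CL\,\mathcal E(x)$.

For a general tangent field, apply this to each $\vartheta_zx$ and use Lemma 4(ii). The result is

$$\mathbb E\|x\|_0^2\le CL\,\mathcal E(x)+CL^{-1}\mathbb E\|x\|^2 .$$

Taking $L$ large proves the first assertion. For the field of $G$ we have $\mathcal E(x)=\operatorname{Var}G\le(\mathbb E\|x\|_0^2\,\mathbb E|\nabla G|^2)^{1/2}$, which gives the second. ∎

Write $\bar v=\mathbb Ev$ and $\tilde v=v-\bar v$. Lemma 6 controls the fluctuating part of a field. The wall also controls the mean, because a tangent field must vanish at the wall and so cannot be constant.

**Lemma 7.** *For every $\eta>0$ there is $C_\eta$ with the following property. If $v$ is a function on $\mathbb T$ depending on $Y$, with $v(0)=0$, whose restriction to $S$ is tangent, then*

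$$\|\bar v\|_0^2\le\eta\|\bar v\|^2+C_\eta\big(\mathcal D(v)+\mathbb E\|\tilde v\|^2\big).\tag{19}$$

*Proof.* Let $x$ be the restriction of $\chi_jv$ to $S$, and put $r=e^j$ and $F=(\bar x,A(Y-m))$. By (16), $\mathbb E[F\,\nabla^*x]=\|\bar x\|_A^2$. By (5), $\mathbb EF^2\le\|\bar x\|_A^2$. Therefore

$$\mathbb E(\nabla^*x-F)^2\le\mathcal D(x)+\mathbb E\|\tilde x\|_A^2=:\Delta^2 .$$

For $t\in S\setminus\{0\}$ in shell $j$ and $R\ge1$, take $g=\exp(-RY_t/r^\theta)$. Then $0<g\le1$, and $\mathbb Eg\ge e^{-CR}$ by Lemma 5. The measure $g\mu/\mathbb Eg$ thus has relative entropy at most $CR$ with respect to $\mu$. By (5) and the entropy inequality,

$$|\mathbb E[gF]|\le C\sqrt R\,\|\bar x\|_A\,\mathbb Eg .$$

On the other hand, (16) gives $\mathbb E[g\,\nabla^*x]=-Rr^{-\theta}\,\mathbb E[gx_t]$. Combining the three relations,

$$r^{-\theta}|\bar x_t|\le CR^{-1/2}\|\bar x\|_A+e^{CR}\big(\Delta+r^{-\theta}(\mathbb E\tilde x_t^2)^{1/2}\big).$$

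Square this, sum over the $O(r)$ points of the shell and divide by $r$. Then sum over $j$, using (9) and the minimality of the interpolant. A large $R$ gives (19). ∎

*Proof of Proposition 3.* By (8) and Lemma 5, $|\ell(m)|\le C$. If $x$ is the field of $\ell(Y)$, then Lemma 6 gives

$$\operatorname{Var}\ell(Y)=\mathbb E\,\ell(x)\le C\,\mathcal E(x)^{1/2}=C\,(\operatorname{Var}\ell(Y))^{1/2}.$$

This proves the first bound.

Now let $x$ be the field of $G=f(\varepsilon\operatorname{av}Y)$. Take a weight $w\asymp(N/\langle t\rangle)^\gamma$ as in Lemma 4(iii), with $\gamma=\gamma_*+\eta<3/4$. Let $v=wx$ be the pointwise product on $\mathbb T$. The left side of (17) is

$$\mathcal D(v)+\mathbb EB_w(\tilde v)+B_w(\bar v).$$

Lemma 6, applied to each component, gives $\mathbb E\|\tilde v\|_0^2\le C\mathcal D(v)$. So (11), with a small constant $\lambda_1$, yields

$$\mathcal D(v)+\mathbb EB_w(\tilde v)\ge\tfrac12\mathcal D(v)+\tfrac{\lambda_1}4\,\mathbb E\|\tilde v\|^2 .$$

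By (11) with a second constant $\lambda_2$, and by (19),

$$B_w(\bar v)\ge\tfrac{\lambda_2}8\|\bar v\|^2-C\lambda_2\big(\mathcal D(v)+\mathbb E\|\tilde v\|^2\big).$$

The constants $C$ here do not depend on $w$. Choose $\lambda_2$ much smaller than $\lambda_1$, and then choose $\eta>0$ admissible for both. The left side of (17) is then at least $c\,\mathbb E\|v\|^2$.

Since $|\partial_tG|\le C\|f'\|_\infty N^{-1-\theta}$ and $\sum_tw(t)^2\langle t\rangle^\alpha\le CN^{2+2\theta}$, the right side of (17) is at most $C\|f'\|_\infty\mathbb E\|v\|_0$. Hence $\|w\bar x\|\le C\|f'\|_\infty$. By (16) and (8),

$$|\operatorname{Cov}(G,\ell(Y))|=|\ell(\bar x)|\le C\|f'\|_\infty\sum_{j\ge0}e^{-j}(e^j/N)^\gamma\le C\|f'\|_\infty N^{-\gamma}.\qquad∎$$

---

*Proof of Theorem 1.* Decrease $\gamma$ if necessary, so that $\gamma_*<\gamma<\theta+\frac12$. Let $\Psi_N$ and $\Psi$ be the characteristic functions of the centered maxima.

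In (6), dropping the term $\varepsilon\operatorname{av}\phi$ changes the covariance by $O(|\xi|N^{-\theta-1/2})$. At the two ends of the flow this independent term changes the characteristic function by $O(\xi^2N^{-2\theta-1})$. Proposition 3 therefore gives

$$|\Psi_{2N}(\xi)-\Psi_N(\xi)|\le C\xi^2N^{-\theta-\gamma},\qquad|\mathbb EM_{2N}-\mathbb EM_N|\le CN^{-\theta}.$$

Summing over $N,2N,4N,\dots$ yields $\delta_N=O(N^{-\theta})$ and

$$|\Psi_N(\xi)-\Psi(\xi)|\le C\xi^2N^{-\theta-\gamma}.\tag{20}$$

To pass to densities, we show that for each $n$ and all large $N$,

$$|\Psi_N(\xi)|\le C_n|\xi|^{1-n}.\tag{21}$$

Fix $n$ disjoint closed arcs $I_1,\dots,I_n$ of the original circle. Let $e_i$ be smooth, equal to $1$ outside $I_i$, and of zero lattice mean. These functions can be chosen with Cameron–Martin norms bounded uniformly in $N$. Let $T_i$ be the shift $h_N\mapsto h_N+(\pi/\xi)e_i$, and put

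$$P=\prod_{i=1}^n\big[1-2^{-n}(1-T_i)^n\big].$$

Every term of $1-P$ contains a factor $(1-T_i)^n$. The Cameron–Martin formula therefore gives $\mathbb E(1-P)e^{i\xi M_N}=O(|\xi|^{-n})$.

If the maximum over $I_i$ is below $M_N-C_n/|\xi|$, then $T_i$ reverses the sign of $e^{i\xi M_N}$, also after the other shifts that occur in $P$. The polynomial $P$ is divisible by each $1+T_i$. So $Pe^{i\xi M_N}$ vanishes unless all $n$ arc maxima lie within $C_n/|\xi|$ of one another.

This event has probability $O(|\xi|^{1-n})$. To see it, choose $n$ smooth zero-mean functions, each equal to $1$ on one arc and $0$ on the others. Conditionally on the component of $h_N$ orthogonal to them in the Cameron–Martin sense, the arc maxima form a uniformly nondegenerate Gaussian vector. This proves (21), and the same bound follows for $\Psi$.

Thus $\Phi$ is smooth. In the Fourier inversion formula use (20) for $|\xi|\le N^\eta$ and (21) beyond, with $\eta$ small and $n$ large. This gives the density bound in (2) for every $\omega<\theta+\gamma$. Integrating over $|z|\le\ln N$ and using the Gaussian tails gives the bounds for the distribution functions and the centered moments, hence for the cumulants.

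For the lower bound on $\delta_N$, first take $s=s_*$, with $S=\mathbb Z$ and $a=a_0$ on the circle of length $2N$. Let $g$ be a smooth bump supported in $(-1,1)$ with $g(0)=1$. Translate the orthant by $1-g$ and use Jensen's inequality, (8) and Lemma 5:

$$\mu(Y_t\ge1\text{ for all }t\ne0)\ge\exp\big((g,Am)-\tfrac12\|g\|_A^2\big)\ge c .$$

So with probability at least $c$, the maximum of $h_{2N}$ exceeds all its other values by $cN^{-\theta}$. The maxima over the two sublattices both have mean $\mathbb EM_N$. Hence $\mathbb EM\ge\mathbb EM_{2N}\ge\mathbb EM_N+cN^{-\theta}$. If $s\le s_*$, the sampled signal is obtained by adding an independent centered field, which can only raise the expected maximum. ∎

---

For $\alpha>5$ the signal near its maximum is a parabola. Its curvature is set by the long waves, and so it remains dependent on the height.

*Proof of Theorem 2.* Write $h=\sum_{n\ge1}h^{(n)}$, where $h^{(n)}(t)=\sqrt2\,n^{-\alpha/2}\,\xi_n\cdot(\cos nt,\sin nt)$ and the $\xi_n$ are independent standard Gaussian vectors in $\mathbb R^2$. Build $h_N$ from the same vectors. Since $\sqrt{s(k)}=1+s''(0)k^2/4+O(k^4)$ and $\alpha>5$, Dudley's bound gives

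$$h_N=h-\pi^2s''(0)N^{-2}h''+o(N^{-2}),$$

uniformly on the lattice and in every $L^q(\mathbb P)$.

Let $2\pi U_N/N$ be the signed distance from $t_*$ to the nearest lattice point. By rotation invariance, $U_N$ is uniform on $[-\frac12,\frac12]$ and independent of $(M,K)$. Taylor expansion at the unique maximum gives

$$N^2(M-M_N)=\big(2\pi^2U_N^2-\pi^2s''(0)\big)K+o(1).$$

This holds in every $L^q$, because the left side is bounded by $C\|h''\|_\infty+o(1)$. Since $\mathbb EU_N^2=1/12$, (3) follows.

Let $\mathbb E_\lambda$ denote expectation under the law tilted by $e^{\lambda M}$, and put $\mathcal K(\lambda)=\mathbb E_\lambda K$. This is a real-analytic function, and (3) gives

$$\kappa_n(M_N)-\kappa_n(M)=-b\,n\,\mathcal K^{(n-1)}(0)\,N^{-2}+o(N^{-2}).\tag{22}$$

We examine $\mathcal K$ as $\lambda\to-\infty$. Put $d_n=2-\mathbb E_\lambda|\xi_n|^2$. Since $\xi_n\cdot\nabla_{\xi_n}M=h^{(n)}(t_*)$, Gaussian integration by parts gives, for $\lambda<0$,

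$$|\lambda|\,\mathbb E_\lambda M=\sum_nd_n,\qquad|\lambda|\,\mathcal K(\lambda)=\sum_nn^2d_n .$$

For $\lambda<0$ the tilt is log-concave, and the tilted law is centered by rotation invariance. So (5) gives $0\le d_n\le2$.

As $0$ lies in the support of $M$, we have $\mathbb E_\lambda M^2\to0$. As $h$ has zero mean, $|\xi_n|\le C_nM$. Hence $d_n\to2$ for each $n$. Also, by (5) and Dudley's bound, $\mathbb E_\lambda\|\sum_{n>n_0}(h^{(n)})''\|_\infty\to0$ as $n_0\to\infty$, uniformly in $\lambda<0$. It follows that

$$\mathcal K(\lambda)\to0,\qquad \mathcal K(\lambda)/\mathbb E_\lambda M\to\infty\qquad(\lambda\to-\infty).\tag{23}$$

In particular, $K\ge0$ is not almost surely zero, so $\mathcal K(0)>0$. A nonzero function that tends to $0$ is not a polynomial, so infinitely many derivatives of $\mathcal K$ at $0$ are nonzero. By (22), this proves the assertion on cumulants.

Suppose that (4) fails along a subsequence, with parameters $u_N,v_N$. By convergence of types, $\epsilon_N=N^{-2}+|u_N-1|+|v_N|\to0$. For smooth compactly supported $f$, the expansion above gives

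$$\mathbb E\Big[f'(M)\big((u_N-1)M+v_N-bN^{-2}K\big)\Big]=o(\epsilon_N),$$

and the same holds whenever $f'$ is smooth and compactly supported. Divide by $\epsilon_N$ and pass to a further subsequence. Since $M$ is not constant, we obtain $\mathbb E[K\mid M]=c_1M+c_2$. Then $\mathcal K(\lambda)=c_1\mathbb E_\lambda M+c_2$. The first limit in (23) forces $c_2=0$, and the second is then impossible. ∎

---

Finally, we compare with the proposal $\omega_n=(n\alpha-1)/2$ of [9] for the truncated signal. It is correct for $n=1$ when $1<\alpha<5$, and it fails for $n=1$ and for infinitely many other $n$ when $\alpha>5$. For $n\ge2$ and $\alpha<5$ we prove only the lower bound $\omega_n>\theta+\gamma_*$, which is consistent with the value $\omega_2\approx3/2$ measured in [9] at $\alpha=2$. We do not prove that $N^\theta\delta_N$ converges, and we do not treat $\alpha=5$. Equation (6) suggests that the true shape exponent is set by the slowest decay of correlations across scales in the signal seen from its maximum, and would thus be common to all cumulants of order $n\ge2$.

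**References**

[1] E. J. Gumbel, *Statistics of Extremes* (Columbia University Press, 1958).

[2] S. N. Majumdar and A. Comtet, Phys. Rev. Lett. **92**, 225501 (2004).

[3] L. de Haan and S. Resnick, Ann. Probab. **24**, 97 (1996).

[4] D. Siegmund, Adv. Appl. Probab. **11**, 701 (1979).

[5] S. Asmussen, P. Glynn, and J. Pitman, Ann. Appl. Probab. **5**, 875 (1995).

[6] G. Schehr and S. N. Majumdar, Phys. Rev. E **73**, 056103 (2006).

[7] K. Borovkov, Yu. Mishura, A. Novikov, and M. Zhitlukhin, Stochastics **89**, 21 (2017).

[8] C. Mönch, arXiv:2607.21374 (2026).

[9] G. Györgyi, N. R. Moloney, K. Ozogány, and Z. Rácz, Phys. Rev. Lett. **100**, 210601 (2008); arXiv:0712.3993.

[10] N. R. Moloney, K. Ozogány, and Z. Rácz, arXiv:1109.5360 (2011).

[11] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[12] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

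[13] G. Györgyi, N. R. Moloney, K. Ozogány, and Z. Rácz, Phys. Rev. E **75**, 021123 (2007).

[14] J. Kim and D. Pollard, Ann. Statist. **18**, 191 (1990).

[15] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[16] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[17] D. Yafaev, J. Funct. Anal. **168**, 121 (1999).

[18] S. Eilertsen, Ark. Mat. **38**, 53 (2000).
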